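# On Folded Gaussians, Lattices, and the Cost of Erased Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folded Gaussian is the entrywise absolute value of a centered Gaussian vector. Chen, Li, Song and Zhuo encountered this distribution in their attack on InstaHide, which estimates the underlying covariance from folded samples. We ask whether a folded Gaussian can always be learned efficiently. With unlimited time, $\widetilde O(m^2)$ samples suffice in dimension $m$, whatever the condition number.

Assuming the hardness of Learning With Errors with polynomial modulus, we show that the answer is no. We construct two sparse covariances of condition number at most $m^{0.01}$ that differ only in the sign of one correlation. One folded sample distinguishes them statistically, but no polynomial-time algorithm distinguishes them with polynomially many. When all correlations are nonnegative, as in InstaHide, we determine the exact exponent of the condition number $\kappa$: polynomial-time learning takes $\kappa^4$ samples, up to a fixed polynomial in $m$.

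## 1 Introduction

InstaHide [HSLA20] tries to protect a set of images by publishing sparse mixtures of them with the sign of every pixel erased. Chen, Li, Song and Zhuo [CLSZ20] analyzed it on Gaussian images. Let the rows of $W$ be the *selection vectors* that specify the $m$ mixtures. At each pixel, the published values are then an independent copy of $|g|$, where $g\sim\mathcal N(0,WW^\top)$. Their attack recovers $\Sigma=WW^\top$ from these samples by inverting the relation between the correlation of two Gaussians and that of their absolute values.

Viewed as a method for learning the law of $|g|$, this step has two limitations.

- **Signs.** It sees only $|\Sigma_{ij}|$, so it relies on all correlations being nonnegative.
- **Precision.** It uses about $\gamma^{-4}$ samples for entrywise accuracy $\gamma$. Its cost for learning in total variation therefore grows like $\kappa^4$, where $\kappa$ is the condition number of $\Sigma$.

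Neither limitation is statistical. Exhaustive search learns every nondegenerate folded Gaussian from $\widetilde O(m^2)$ samples (Lemma 4.4). Without folding, the empirical covariance does as well in polynomial time. Can an efficient algorithm remove either limitation?

**What Is Known.** Later theoretical attacks on InstaHide reuse this estimator [HST+20] or assume access to the overlaps it computes [CSTZ22]. Abas [Aba26] showed that second and third absolute moments identify a correlation matrix, up to negating coordinates, when triangles span the cycle space of its correlation graph. In the related problem of learning a determinantal point process, long cycles hide signs *statistically* [UBMR17]. That does not obstruct learning in total variation, because the distributions being confused are close. We know of no earlier computational lower bound for folded Gaussians.

**Our Results.** Both limitations are inherent under the standard Learning With Errors (LWE) assumption.

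**Theorem 1.1** (Informal, see Theorem 4.1). *Assume LWE. For every $\delta>0$ there are two explicit $m\times m$ covariances, of condition number at most $m^\delta$, that differ only in the sign of one correlation. Their folded Gaussians are at total variation distance $1-o(1)$, yet are computationally indistinguishable. Moreover, no polynomial-time algorithm outputs a folded Gaussian within distance $1/4$ of the truth.*

Both covariances come from selection vectors with at most six nonzero entries. One of them is entrywise nonnegative.

**Theorem 1.2** (Informal, see Theorem 4.2). *Folded Gaussians with nonnegative correlations can be learned efficiently from $\mathrm{poly}(m)\cdot\kappa^4$ samples. Assuming LWE, for no $\delta>0$ can they be learned in time $\mathrm{poly}(m,\kappa)$ from $\mathrm{poly}(m)\cdot\kappa^{4-\delta}$ samples.*

The upper bound in Theorem 1.2 is essentially that of [CLSZ20]. The new part is that its exponent is optimal among all efficient algorithms, although the statistical exponent is zero.

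**Some Interpretations.** Chen et al. asked whether a security claim for InstaHide could rest on a plausible average-case assumption. Theorem 1.1 shows that erasing the signs of Gaussian mixtures can hide a bit of the selection vectors cryptographically, even though a single pixel determines that bit. The moment estimator converges to the same matrix for both values of the bit. It is right in one case and wrong in the other, and no efficient test can tell which.

Our selection vectors are designed and have unequal weights, so the results do not protect InstaHide as deployed, which has been broken [CDG+21]. Our lower bounds cover testing, and learners that output a covariance matrix. We leave open the case of learners that output an arbitrary sampling circuit, and the case of constant condition number.

### 1.1 Connections to Learning From Incomplete Samples

Several other ways of discarding information leave a Gaussian efficiently learnable. These include truncation to a known set of constant mass [DGTZ18] and, for the mean, coarsening by a convex partition [FKKT21]. The latter paper also proves NP-hardness for nonconvex partitions supplied by a reduction. In our problem the partition is fixed.

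The closest comparison is with the entrywise map $\mathrm{ReLU}(g)=\max(g,0)$, whose law is learnable in time $\mathrm{poly}(m,\kappa,1/\varepsilon)$ [WDS19]. Since $|g|=\mathrm{ReLU}(g)+\mathrm{ReLU}(-g)$, Theorem 1.1 gives hard generative models with two neurons per output. Chen, Li and Li [CLL22] proved a statistical query lower bound with $O(\log m/\log\log m)$ neurons per output. Their bound allows arbitrary hypotheses, while ours allows arbitrary polynomial-time algorithms.

## 2 Technical Preliminaries

**Miscellaneous Notation.** We write $|x|$ for the entrywise absolute value and $\kappa(\Sigma)$ for the ratio of the extreme eigenvalues. Total variation distance is $d_{TV}$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $d_{TV}\le H$, that $H^2$ is subadditive over products, and that neither distance increases under processing.

We use three standard facts.

- **(G1)** If $X\sim\mathcal N(0,\sigma^2)$, then $\Pr[|X|\le a]\le a/\sigma$ and $\Pr[|X|>a\sigma]\le2e^{-a^2/2}$.
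- **(G2)** If $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le\varepsilon\le1/2$, then $d_{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))\le\varepsilon$.
- **(G3)** The distance between $\mathcal N(\nu+\Delta,I)$ and $\mathcal N(\nu,I)$ is at most $\|\Delta\|/2$. Their likelihood ratio has second moment $e^{\|\Delta\|^2}$.

Reals are represented with polynomially many bits, and we suppress the resulting negligible errors.

### 2.1 The Generative Model

**Definition 2.1.** $\mathcal N^{\mathsf{fold}}(0,\Sigma)$ is the law of $|g|$ for $g\sim\mathcal N(0,\Sigma)$.

We specify $g$ by writing its coordinates as linear combinations of independent standard Gaussians, called *seeds*. If $W$ is the matrix of coefficients, then $\Sigma=WW^\top$. In InstaHide, seeds are private images, coordinates are synthetic images, and samples are pixels.

> **Problem 1** (Learning a folded Gaussian). Given $d$ independent samples from $\mathcal N^{\mathsf{fold}}(0,\Sigma)$, where $\Sigma\in\mathbb R^{m\times m}$ is positive definite, and given $\varepsilon\le1/2$, output $\widehat\Sigma\succeq0$ such that with probability at least $9/10$,
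> $$d_{TV}\big(\mathcal N^{\mathsf{fold}}(0,\widehat\Sigma),\mathcal N^{\mathsf{fold}}(0,\Sigma)\big)\le\varepsilon.$$

### 2.2 Learning With Errors

**Assumption 2.2** (LWE). For every constant $c\ge1$ there is a prime $q\le\mathrm{poly}(\ell)$ such that the following holds for $\alpha=\ell^{-c}$ and every $r\le\mathrm{poly}(\ell)$. Let $B\in\mathbb Z_q^{r\times\ell}$ and $z\in\mathbb Z_q^\ell$ be uniform, and let $e\sim\mathcal N(0,\alpha^2I_r)$. Given $B$, no $\mathrm{poly}(\ell)$-time algorithm distinguishes $Bz/q+e\bmod1$ from a uniform point of $[0,1)^r$ with non-negligible advantage.

By [Reg09], this follows from the worst-case quantum hardness of approximating the shortest independent vectors problem within every polynomial factor.

## 3 Proof Overview

Both lower bounds are built from one Gaussian vector, which we call a *lock*.

**Building a Lock.** The magnitudes of $p$, $p'$ and $p+p'$ reveal the relative sign of $p$ and $p'$. Chaining such triples discloses a whole vector up to one sign. A lock discloses in this way vectors $u_0,\dots,u_r$ whose sum is small. The sum is small enough that the correct signs are unique up to a global flip, but finding them is a knapsack problem with Gaussian weights.

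**Making the Lock Lossy.** Under LWE we can replace the Gaussian weights by indistinguishable ones for which the knapsack has exponentially many solutions. After this replacement, all our indistinguishability arguments are information-theoretic.

**Hiding a Sign.** We join many locks in a ring and negate one correlation. The negation shows only in a product of relative signs, one from each lock. In lossy mode each factor has bias at most $2/3$ on average, so the product is almost uniform.

**Hiding a Small Correlation.** In lossy mode, a further signed sum of weights of size $\Lambda$ has a conditional density that is smooth at scale nearly $\Lambda$. Giving two such sums a covariance $\tau$ changes their joint density by about $\tau/\Lambda^2$. Folding cancels this first-order change. The second-order change takes about $(\Lambda^2/\tau)^4\approx\kappa^4$ samples to detect. An observer who opens the locks can subtract both sums and see the correlation at once.

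**From Testing to Learning.** Hardness of testing does not by itself give hardness of learning, because it could be hard to tell which distribution the learner's output is close to. We show that any accurate $\widehat\Sigma$ yields the correct signs by least squares.

### 3.1 Earlier Uses of These Ideas

Reading relative signs from magnitudes of sums is the polarization idea from phase retrieval [ABFM14]. Replacing a public matrix by a lossy LWE matrix comes from [GKPV10, AKPW13, MP13]. Lattice hardness for Gaussian problems was developed in [BRST21, GVV22]. Vafa and Vaikuntanathan [VV25] use discrete Gaussian sampling, as we do, to pass from uniform to Gaussian matrices. They prove that finding a low-discrepancy signing of a Gaussian matrix is hard when many exist. Here the signing is unique, each sample carries a fresh instance, and we must hide a fixed parameter across all samples.

## 4 The Complexity of Learning a Folded Gaussian

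We now state and prove the main results.

**Theorem 4.1** (Signs). *Assume LWE and fix $\delta\in(0,1)$. For all large $m$ there are explicit matrices $W_+,W_-\in\mathbb Z^{m\times m}$ for which $\Sigma_\pm=W_\pm W_\pm^\top$ satisfy the following.*

1. *$W_+$ has entries in $[0,m^\delta]$, with at most six nonzero entries in each row and column. $W_-$ is obtained by negating one entry.*
2. *$\kappa(\Sigma_\pm)\le m^\delta$, and $\Sigma_-$ is obtained from $\Sigma_+$ by negating one symmetric pair of entries.*
3. *The two folded Gaussians are at distance $1-o(1)$, but every polynomial-time test with polynomially many samples has negligible advantage in distinguishing them.*
4. *No polynomial-time algorithm solves Problem 1 with $\varepsilon=1/4$ on both.*

**Theorem 4.2** (Precision). *Consider entrywise nonnegative covariances of condition number at most $\kappa$.*

1. *Problem 1 can be solved with $d=O(m^6\kappa^4/\varepsilon^4)$ samples and $O(dm^2)$ arithmetic operations.*
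2. *Assume LWE and fix $C>0$. For infinitely many $m$ there are two such covariances, with $m^C\le\kappa\le\mathrm{poly}(m)$, whose folded Gaussians are at distance $1-o(1)$. Both come from nonnegative selection vectors. With $d\le\kappa^4/m^{91}$ samples, every polynomial-time test between them has advantage $o(1)$, and no polynomial-time algorithm solves Problem 1 with $\varepsilon=1/4$ on both.*

**Remark 4.3.** The exponent $91$, which we have not optimized, does not depend on $C$. Taking $C$ large gives Theorem 1.2.

### 4.1 Two Upper Bounds

The first adapts the compression argument of [ABH+20].

**Lemma 4.4** (Unlimited time). *Problem 1 can be solved with $O(m^2\log(m/\varepsilon)/\varepsilon^2)$ samples.*

*Proof.* With probability $0.99$, the empirical covariance $\Sigma'$ of $O(m)$ unfolded samples satisfies $\Sigma/2\preceq\Sigma'\preceq2\Sigma$. Trying all signs for the folded samples gives $2^{O(m^2)}$ candidates for $\Sigma'$. For each, list the matrices $\Sigma'^{1/2}Q\Sigma'^{1/2}$ where $Q\succ0$ has entries in $\frac{\varepsilon}{10m}\mathbb Z\cap[-3,3]$.

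Rounding $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ and applying (G2) shows that some listed matrix has error at most $\varepsilon/10$. Given $N$ candidate densities and $O(\log N/\varepsilon^2)$ fresh samples, the minimum distance estimate has error at most three times the best error plus $\varepsilon/2$, with probability $0.99$ [DL01, Chapter 6]. Here $\log N=O(m^2\log(m/\varepsilon))$. ∎

The second is the estimator of [CLSZ20], with squares in place of absolute values.

**Lemma 4.5** (Moments). *Part 1 of Theorem 4.2 holds.*

*Proof.* A folded sample $y$ satisfies $\mathrm{Cov}(y_i^2,y_j^2)=2\Sigma_{ij}^2$. Let $\widehat c_{ij}$ be the empirical version of this covariance, and put $\widehat\Sigma_{ij}=\sqrt{\max(\widehat c_{ij},0)/2}$.

By scaling, assume $\|\Sigma\|=1$. By Chebyshev's inequality and a union bound, $O(m^2/\gamma^4)$ samples give $|\widehat\Sigma_{ij}^2-\Sigma_{ij}^2|\le\gamma^2$ for all $i,j$ with probability $9/10$. Since $\Sigma_{ij}\ge0$, this implies $|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\gamma$. Take $\gamma=\varepsilon/(m\kappa)$ and apply (G2). ∎

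### 4.2 Building a Lock

Fix a constant integer $K\ge200$, let $\ell\to\infty$, and set
$$h=\ell^2,\qquad\lambda=\ell^3,\qquad r=\lceil20h\log_2\lambda\rceil,\qquad\Lambda=\lambda^K,\qquad M=\lambda^4\Lambda.$$
For large $\ell$ we have $r\le\lambda\le rh\le\lambda^2/5$ and $\lambda^{20h}\le2^r\le2\lambda^{20h}$.

To *tie* two coordinates $p,p'$ is to add a coordinate $c=p+p'+\eta$, where $\eta$ is a fresh seed.

**Definition 4.6** (Lock). Take seeds $v_{ij}$, $e_j$ and $\rho_{ij}$. For $j\in[h]$ put $\mu_{0j}=e_j$, $\mu_{rj}=0$, and $\mu_{ij}=M\rho_{ij}$ for $0<i<r$. Form the coordinates
$$a_{ij}=\Lambda v_{ij}\quad(i\in[r],\ 0\le j\le h),\qquad t_{ij}=a_{ij}+\mu_{i-1,j}+\mu_{ij}\quad(i\in[r],\ j\in[h]).$$
For $i\in[r]$, tie consecutive members of the list $a_{i0},\dots,a_{ih}$, and call the list together with its ties *strand $i$*. Form *strand $0$* in the same way from $t_{11},\dots,t_{r1},t_{12},\dots,t_{rh}$. A *lock* is the union of these strands.

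A lock has $m_0=4rh+r-1$ coordinates and the same number of seeds. Every coordinate has variance at least $\Lambda^2$. The coefficient matrix has integer entries in $[0,2M]$, with at most six nonzero entries in each row and column. The seeds $\rho_{ij}$ are there only to achieve this sparsity.

The inverse matrix has entries in $[-1,1]$, because $v_{ij}=a_{ij}/\Lambda$, $\eta=c-p-p'$, and
$$e_j=-\sum_{i=1}^r(-1)^i(t_{ij}-a_{ij}),\qquad\rho_{ij}=\frac1M\sum_{i'>i}(-1)^{i'-i-1}(t_{i'j}-a_{i'j}).\tag{1}$$

Define vectors in $\mathbb R^h$ by
$$u_i=(-1)^i(a_{i1},\dots,a_{ih})\quad(i\in[r]),\qquad u_0=-\sum_{i=1}^r(-1)^i(t_{i1},\dots,t_{ih}).$$
Each $u_i$ is a linear function of strand $i$. The vectors $u_1,\dots,u_r$ are independent $\mathcal N(0,\Lambda^2I_h)$, and $u_0+\dots+u_r=e$ by (1).

These linear functions can be evaluated at any $x\in\mathbb R^{m_0}$. The *residuals* of $x$ are the numbers $x_c-x_p-x_{p'}$, one for each tie, and the $h$ coordinates of $\sum_{i=0}^ru_i(x)$. Call $x$ *valid* if all its residuals have magnitude at most $\lambda^3$.

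Call a draw $g$ of the lock *typical* if:

1. all its residuals have magnitude at most $\lambda$;
2. all its coordinates have magnitude greater than $\lambda^3$;
3. $\|\sum_{i\in T}u_i\|_\infty>\lambda^3$ for every nonempty $T\subseteq[r]$.

**Lemma 4.7** (Unique signs). *A lock $g$ is typical with probability at least $1-\lambda^{-100}$. Suppose $g$ is typical and $|x|=|g|$. If all tie residuals of $x$ have magnitude at most $\lambda^3$, then $x=\pm g$ on each strand. If $x$ is valid, then $x=\pm g$.*

*Proof.* The residuals of $g$ are seeds. By (G1), the three conditions fail with total probability at most
$$2\lambda^2e^{-\lambda^2/2}+\lambda^5/\Lambda+2^r(\lambda^3/\Lambda)^h\le\lambda^{-100}.$$

Suppose the sign $x/g$ is not constant on the three coordinates of a tie. Up to a global flip, exactly one of them is negated, so the residual has magnitude at least $2\lambda^3-\lambda>\lambda^3$. This proves the claim about strands.

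Now let $x$ be valid, and assume without loss of generality that $x=g$ on strand $0$. If $T$ is the set of negated strands, then $\sum_iu_i(x)=e-2\sum_{i\in T}u_i$. Conditions 1 and 3 force $T=\emptyset$. ∎

### 4.3 Opening a Lock With an Accurate Hypothesis

**Lemma 4.8.** *Let $g$ be a lock, and let $\widehat g\sim\mathcal N(0,\widehat\Sigma)$ satisfy $d_{TV}(|\widehat g|,|g|)\le1/4$. From $\widehat\Sigma$ one can compute in polynomial time a diagonal sign matrix $D$ such that $D\widehat g$ is valid with probability at least $1-\lambda^{-100}$.*

*Proof.* Couple the vectors so that, with probability at least $0.7$, $|\widehat g|=|g|$ and $g$ is typical.

*Step 1: the ties.* Fix a tie. On this event one of the four forms $\widehat g_c\pm\widehat g_p\pm\widehat g_{p'}$ has magnitude at most $\lambda$. Some fixed form does so with probability at least $1/6$, so it has standard deviation at most $6\lambda$ by (G1).

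Choose the form of least variance for each tie. Walking along each strand, negate coordinates so that every chosen form becomes the tie residual, up to sign. We keep the name $\widehat g$, and write $\widehat u_i=u_i(\widehat g)$. By (G1) and Lemma 4.7, there is now an event $\Omega$ of probability at least $2/3$ on which $g$ is typical and $\widehat u_i=\pm u_i$ for all $i$. These signs may depend on the outcome.

*Step 2: a nondegeneracy claim.* For every unit $z\in\mathbb R^r$, we claim that the covariance of $\sum_{i\ge1}z_i\widehat u_i$ has fewer than $h/3$ eigenvalues in $[0,\Lambda]$.

Otherwise, fix $\lceil h/3\rceil$ corresponding orthonormal eigenvectors $f$. With probability $1-o(1)$, all of them satisfy $|\langle f,\sum z_i\widehat u_i\rangle|\le\lambda\sqrt\Lambda$. Intersecting with $\Omega$, we find that with probability at least $1/2$, some $\chi\in\{\pm1\}^r$ satisfies
$$\Big|\Big\langle f,\sum_{i\ge1}z_i\chi_iu_i\Big\rangle\Big|\le\lambda\sqrt\Lambda\quad\text{for all these }f.$$
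For fixed $\chi$, these inner products are independent $\mathcal N(0,\Lambda^2)$. The probability is therefore at most $2^r(\lambda/\sqrt\Lambda)^{h/3}\le2\lambda^{-13h}$, a contradiction.

*Step 3: one fixed signing works.* For $z\in\mathbb R^r$ write $R(z)=\widehat u_0+\sum_{i\ge1}z_i\widehat u_i$. Call $\chi\in\{\pm1\}^r$ *thin* if the covariance of $R(\chi)$ has at least $2h/3$ eigenvalues in $[0,\Lambda]$.

At most one $\chi$ is thin. Indeed, if $\chi\ne\chi'$ are both thin, their low eigenspaces meet in dimension at least $h/3$. In each unit direction of the intersection, $R(\chi)-R(\chi')$ has standard deviation at most $2\sqrt\Lambda$. Since $\|\chi-\chi'\|\ge2$, this contradicts Step 2 by the min-max principle.

If $\chi$ is not thin, projecting onto the eigenvectors with eigenvalue above $\Lambda$ gives
$$\Pr[\|R(\chi)\|_\infty\le\lambda]\le\Pr[\|R(\chi)\|_2\le\lambda^2]\le(\lambda^2/\sqrt\Lambda)^{h/3}\le\lambda^{-32h}.$$
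These probabilities sum to $o(1)$. On $\Omega$, however, some $\chi$ has $R(\chi)=\pm e$. Hence a thin $\chi^*$ exists and satisfies $\Pr[\|R(\chi^*)\|_\infty\le\lambda]\ge1/2$. By (G1), each coordinate of $R(\chi^*)$ has standard deviation at most $2\lambda$.

*Step 4: finding it.* The quadratic $F(z)=\mathbb E\|R(z)\|^2$ is computable from $\widehat\Sigma$. Let $z^*$ be its minimizer. Step 2 gives $\mathbb E\|\sum z_i\widehat u_i\|^2\ge\Lambda\|z\|^2$ for all $z$, so
$$\Lambda\|\chi^*-z^*\|^2\le F(\chi^*)-F(z^*)\le4h\lambda^2<\Lambda.$$
Thus $\chi^*=\mathrm{sign}(z^*)$. Multiply strand $i$ by $\chi^*_i$ for each $i\ge1$. All residuals now have standard deviation at most $6\lambda$, and (G1) finishes the proof. ∎

Our hard instances are pairs of Gaussian vectors on a common set of coordinates, made of at most $\lambda$ independent locks and some *extra* coordinates. Call such a pair *readable* if some polynomial-time procedure has the following property. With probability $1-o(1)$ over a draw $g$ from either member, it names that member on every input obtained from $g$ by negating some locks and some extra coordinates.

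**Corollary 4.9.** *The folded laws of a readable pair are at distance $1-o(1)$. Suppose a polynomial-time algorithm solves Problem 1 on both with $\varepsilon=1/4$ and $d$ samples. Then some polynomial-time test with $d$ samples is correct with probability at least $2/3$.*

*Proof.* Given one folded sample, search exhaustively for a valid signing of each lock and run the reading procedure. By Lemma 4.7 this succeeds with probability $1-o(1)$.

Given an accurate $\widehat\Sigma$, apply Lemma 4.8 to the marginal on each lock to obtain $D$. Draw $\widehat g\sim\mathcal N(0,\widehat\Sigma)$ and read $D\widehat g$. Couple $\widehat g$ with a true draw $g$ so that $|\widehat g|=|g|$ with probability at least $3/4$. By Lemma 4.7, with probability $3/4-o(1)$ the vectors $D\widehat g$ and $g$ agree up to sign on every lock and every extra coordinate. The test is therefore correct with probability at least $\frac9{10}\cdot\frac34-o(1)>\frac23$. ∎

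### 4.4 Making a Lock Lossy

A lock can be generated as follows. Draw $A\in\mathbb R^{r\times h}$ and $A^0\in\mathbb R^r$ with independent $\mathcal N(0,\Lambda^2)$ entries, and draw uniform signs $s_0$ and $s=(s_1,\dots,s_r)$. Define the $a_{ij}$ by
$$a_{i0}=s_iA^0_i,\qquad u_i=s_iA_i,$$
where $A_i$ is row $i$ of $A$. Then form $t$ and the ties as before. The *view* of the lock is $V=(A,A^0,s_0t)$.

Two properties hold whatever the law of $A$.

- **(V1)** The folded lock is a function of $V$ and of Gaussians independent of $(V,s)$. Indeed, $V$ gives the list underlying each strand up to one sign, and this sign can be absorbed into the seeds of its ties.
- **(V2)** Given $V$, the vectors $s$ and $-s$ have the same law. Indeed, negating $(s_0,s,e,\rho)$ preserves the measure and fixes $V$.

**Definition 4.10** (Lossy lock). Let $P=\Lambda/\lambda$ and $\alpha=\lambda^{-4}/P$, and take $q$ from Assumption 2.2. Draw uniform $B\in\mathbb Z_q^{r\times\ell}$ and $C\in\mathbb Z_q^{\ell\times h}$, and draw $E$ with independent $\mathcal N(0,\alpha^2)$ entries. Put
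$$U=BC/q+E\bmod1.$$
Independently for each $i,j$, draw $A_{ij}$ from $P(\mathbb Z+U_{ij})$, giving the point $x$ probability proportional to $e^{-x^2/2\Lambda^2}$. A lock generated from this $A$ is *lossy*.

**Lemma 4.11** (Switching). *Under LWE, replacing polynomially many independent locks by lossy ones has negligible effect on the acceptance probability of any polynomial-time experiment.*

*Proof.* Each column of $U$ is an LWE instance with its own secret. By a hybrid argument, the matrices $U$ are indistinguishable from uniform. The passage from $U$ to $A$ is efficient, and it samples $X\sim\mathcal N(0,\Lambda^2)$ conditioned on $X/P\equiv U_{ij}\pmod1$. Since $X/P\sim\mathcal N(0,\lambda^2)$, Poisson summation shows that $X/P\bmod1$ is within $e^{-\lambda^2}$ of uniform. A uniform $U$ therefore gives a matrix within $rh\,e^{-\lambda^2}$ of a Gaussian one. ∎

**Lemma 4.12** (Loss of information). *In a lossy lock:*

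1. *no randomized function of $V$ equals $s$ with probability above $2^{-r/3}$;*
2. *the bias $\beta(V)=\mathbb E[s_1s_r\mid V]$ satisfies $\mathbb E|\beta(V)|\le2/3$.*

*Proof.* We give the observer $Z=(B,C,E,A)$ and $t$. This can only help, since $A^0$ and $s_0$ are independent of $(s,Z,t)$. Call $Z$ *regular* if $|A_{ij}|\le\lambda\Lambda$ and $|E_{ij}|\le\lambda\alpha$ for all $i,j$. By Gaussian and discrete Gaussian tail bounds, this fails with probability $e^{-\Omega(\lambda^2)}\le2^{-r}$. Condition on regularity.

Put $G=A-PE$, which lies in $P(BC/q+\mathbb Z^{r\times h})$. Given $Z$, the value of $s^\top B\bmod q$ determines $s^\top G$ modulo $P\mathbb Z^h$. Also $\|s^\top G\|_\infty\le2\lambda^3P$. So, as $s$ varies, the number of values of $s^\top G$ is at most
$$q^\ell(4\lambda^3+1)^h\le\lambda^{5h}\le2^{r/4}.\tag{2}$$

Equation (1) is an invertible linear map taking $(t_{ij}-a_{ij})$ to $(e,\rho)$. Let $t'$ be the image of $t$ under this map. Given $Z$ and $s$,
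$$t'\sim\mathcal N\big((-s^\top G,0)+\Delta,\ I_{rh}\big).$$
The first $h$ entries of $\Delta$ are those of $-Ps^\top E$. Each other entry is $1/M$ times a signed sum of at most $r$ entries of $A$. All have magnitude at most $\lambda^{-2}$, so $\|\Delta\|\le1/\lambda$.

Define the *ideal* experiment by setting $\Delta=0$. In it, the observation is a randomized function of $Y=(Z,s^\top G)$.

For part 1, (2) shows that an ideal guess succeeds with probability at most $2^{-3r/4}$. By Cauchy–Schwarz and (G3), an actual guess succeeds with probability at most $2\cdot2^{-3r/8}$. Adding $2^{-r}$ for irregular $Z$ leaves this below $2^{-r/3}$.

For part 2, write $\mathsf H$ for Shannon entropy in bits. By (2), $\mathsf H(s\mid Y)\ge3r/4$. Permuting the rows of $B,E,A$ together with the entries of $s$ preserves their joint law, regularity, and $s^\top G$. Hence $\mathsf H(s_1s_i\mid Y)$ is the same for all $i\ge2$. These products and $s_1$ determine $s$, so
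$$\mathsf H(s_1s_r\mid Y)\ge\frac{3r/4-1}{r-1}\ge0.7.$$
By Pinsker's inequality, a sign with mean $\beta$ has entropy at most $1-\beta^2/(2\ln2)$. Thus every ideal predictor has correlation at most $\sqrt{0.6\ln2}<0.65$ with $s_1s_r$. By (G3), returning to the actual experiment adds at most $1/\lambda+2^{-r}$. Apply this to the predictor $\mathrm{sign}\,\beta(V)$. ∎

### 4.5 Hiding the Sign of One Correlation

Take $L=\lambda$ independent locks. Let $p_k$ and $p'_k$ be the coordinates $a_{10}$ and $a_{r0}$ of lock $k$. Tie $p'_k$ to $p_{k+1}$ for each $k<L$. For $b\in\{\pm1\}$, close the ring with the two coordinates
$$g_1=p'_L+\Lambda\zeta,\qquad g_2=p_1+b\Lambda\zeta+\eta,$$
where $\zeta$ and $\eta$ are fresh seeds. Call these two vectors the *ring pair*.

**Lemma 4.13.** *The ring pair is readable. With lossy locks, its two folded laws are within distance $(2/3)^\lambda$.*

*Proof.* With probability $1-o(1)$, every new tie has residual of magnitude at most $\lambda$ and three coordinates of magnitude above $\lambda^3$. As in Lemma 4.7, these ties let us align the signs of all locks. We thus know $(p_1,p'_L)$ up to a common sign, and can compute, for $b'\in\{\pm1\}$,
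$$\min_{\epsilon_1,\epsilon_2\in\{\pm1\}}\big|\epsilon_1g_1+\epsilon_2g_2-p_1+b'p'_L\big|.$$
For $b'=b$, one of these forms equals $\eta$. For $b'=-b$, the forms are
$$(\epsilon_2-1)p_1+(\epsilon_1-b)p'_L+(\epsilon_1+b\epsilon_2)\Lambda\zeta+\epsilon_2\eta.$$
The first three coefficients cannot all vanish, so each form has variance at least $4\Lambda^2$. By (G1), comparing the minimum with $\lambda$ identifies $b$ with probability $1-o(1)$.

Now let the locks be lossy, with signs $s^{(k)}$ and views $V_k$. Define
$$\omega_k=s_r^{(k)}s_1^{(k+1)}\quad(k<L),\qquad\omega_L=b\,s_r^{(L)}s_1^{(1)}.$$
Write $\bar p_k=s_1^{(k)}p_k$ and $\bar p'_k=s_r^{(k)}p'_k$. Both are part of $V_k$. After absorbing signs into the fresh seeds, the magnitudes of the extra coordinates are
$$|\bar p'_k+\omega_k\bar p_{k+1}+\eta_k|,\qquad|\bar p'_L+\Lambda\zeta|,\qquad|\bar p_1+\omega_L\Lambda\zeta+\eta|.$$
Together with (V1), this makes the folded sample a randomized function of the views and $\omega$. The function does not depend on $b$.

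Condition on the views. By (V2), each $s_1^{(k)}$ is uniform and independent of $\pi_k=s_1^{(k)}s_r^{(k)}$. Given the $\pi_k$, the vector $\omega$ is therefore uniform subject to $\prod_k\omega_k=b\prod_k\pi_k$. Its law given only the views is
$$2^{-L}\Big(1+b\prod_k\beta(V_k)\,\omega_k\Big).$$
The two choices of $b$ give laws at distance $\prod_k|\beta(V_k)|$. By independence and Lemma 4.12, this has expectation at most $(2/3)^L$. ∎

### 4.6 Hiding a Small Positive Correlation

We first show that in a lossy lock, the sum $\sigma=\sum_ia_{i0}=\langle A^0,s\rangle$ is smooth at a scale close to $\Lambda$.

**Lemma 4.14** (Small Fisher information). *In a lossy lock, let $f$ be the conditional density of $\sigma+\xi$ given $V$, where $\xi$ is a fresh seed. With probability at least $1-2\lambda^{-h}$ over $V$,*
$$\int\frac{(f')^2}{f}\le J:=\frac{9\lambda^5}{\Lambda^2}.$$

*Proof.* Let $\psi(w)=\mathbb E[e^{\mathrm iw\sigma}\mid V]$, and let $s'$ be a second, conditionally independent draw from the posterior of $s$. This posterior does not depend on $A^0$, and $\Pr[s'=s]\le2^{-r/3}$ by Lemma 4.12. Integrating over $A^0$ gives
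$$\mathbb E|\psi(w)|^2=\mathbb E\,e^{-\Lambda^2w^2\|s-s'\|^2/2}\le2^{-r/3}+e^{-2\Lambda^2w^2}.$$
By Fourier inversion,
$$\|f''\|_\infty\le\frac1{2\pi}\int w^2|\psi(w)|e^{-w^2/2}\,dw.$$
The range $|w|\le\lambda/\Lambda$ contributes at most $\frac12(\lambda/\Lambda)^3$. The remaining range has expected contribution at most $2^{-r/6}\le\lambda^{-2h}$. By Markov's inequality it contributes at most $\lambda^{-h}$, except with probability $\lambda^{-h}$.

Put $R=\lambda^2\Lambda$. Using (G1) as well, with probability at least $1-2\lambda^{-h}$ we have both
$$\|f''\|_\infty\le(\lambda/\Lambda)^3\quad\text{and}\quad\|A^0\|_1\le R.$$

Since $0\le f(z)+f'(z)y+\|f''\|_\infty y^2/2$ for all $y$, we have Glaeser's inequality $(f')^2\le2f\|f''\|_\infty$. Hence $[-2R,2R]$ contributes at most $8\lambda^5/\Lambda^2$ to $\int(f')^2/f$.

For the tails, let $\phi$ be the standard normal density. Cauchy–Schwarz gives
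$$f'(z)^2/f(z)\le\mathbb E[(z-\sigma)^2\phi(z-\sigma)\mid V].$$
As $|\sigma|\le R$, the tails contribute at most $\mathbb E[\xi^2\mathbf 1_{|\xi|\ge R}]\le3/R^2\le\lambda^5/\Lambda^2$. ∎

Now take eight independent locks, with sums $\sigma_1,\dots,\sigma_8$, and add the two coordinates
$$g_1=\sum_{k=1}^4(\sigma_k+\xi_k)+\lambda\zeta_1,\qquad g_2=\sum_{k=5}^8(\sigma_k+\xi_k)+\lambda\zeta_2.$$
The $\xi_k$ are fresh seeds. In one vector $\zeta_1$ and $\zeta_2$ are distinct fresh seeds, and in the other they are the same fresh seed. Call these vectors the *bridge pair*. Their covariances are nonnegative and differ only in $\mathrm{Cov}(g_1,g_2)\in\{0,\lambda^2\}$.

**Lemma 4.15.** *The bridge pair is readable. With lossy locks, its two folded laws satisfy $H^2\le\lambda^{29}/\Lambda^8$.*

*Proof.* To read the pair, test whether one of the $2^{10}$ sums $\pm g_1\pm g_2\pm\sigma_1\pm\dots\pm\sigma_8$ has magnitude at most $\sqrt\lambda$. If $\zeta_1=\zeta_2$, one of them is $\mathcal N(0,8)$. Otherwise all have variance at least $2\lambda^2$. By (G1), the test errs with probability $o(1)$.

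Now let the locks be lossy. Condition on eight views that satisfy Lemma 4.14, with densities $f_1,\dots,f_8$. Put $F=f_1*\dots*f_4$ and $\widetilde F=f_5*\dots*f_8$. For any probability measure $\nu$, Cauchy–Schwarz gives
$$(f_1'*f_2'*\nu)^2\le\Big(\frac{(f_1')^2}{f_1}*\frac{(f_2')^2}{f_2}*\nu\Big)\,(f_1*f_2*\nu).$$
It also gives $\|f_k'\|_1\le\sqrt J$. Consequently
$$\int\frac{(F'')^2}{F}\le J^2,\qquad\|F^{(4)}\|_1\le J^2.\tag{3}$$
The same bounds hold for $\widetilde F$, and for the convolution of either with a probability measure.

For $|\tau|\le\lambda^2$, let $p_\tau$ be the convolution of $F\otimes\widetilde F$ with the centered Gaussian on $\mathbb R^2$ that has variances $\lambda^2$ and covariance $\tau$. The two conditional densities of $(g_1,g_2)$ are $p_0$ and $p_{\lambda^2}$. By (V2), $\widetilde F$ is even, so $p_{-\tau}(z_1,z_2)=p_\tau(z_1,-z_2)$. Thus $p_{\lambda^2}$ has the same folded law as $\bar p=(p_{\lambda^2}+p_{-\lambda^2})/2$.

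Taking Fourier transforms shows that $\partial_\tau p_\tau=\partial_1\partial_2p_\tau$. The odd terms of the Taylor expansion in $\tau$ cancel in $\bar p$, leaving
$$\bar p=p_0+T_2+T_4,\qquad T_2=\frac{\lambda^4}{2}\,\partial_1^2\partial_2^2p_0,$$
where $T_4$ is the fourth-order remainder. Since $p_0$ is a product density, (3) gives
$$\int\frac{T_2^2}{p_0}\le\frac{\lambda^8J^4}{4},\qquad\|T_4\|_1\le\frac{\lambda^8}{24}\sup_\tau\|\partial_1^4\partial_2^4p_\tau\|_1\le\frac{\lambda^8J^4}{24}.$$
Pointwise, by considering which of $|T_2|$ and $|T_4|$ is larger,
$$(\sqrt{\bar p}-\sqrt{p_0})^2\le\min\Big\{\frac{(\bar p-p_0)^2}{p_0},\ |\bar p-p_0|\Big\}\le\frac{4T_2^2}{p_0}+2|T_4|.$$
So $H^2(\bar p,p_0)\le2\lambda^8J^4$.

The views have the same law in both cases. By (V1), the folded sample is a fixed randomized function of the views, $|g_1|$ and $|g_2|$. Averaging over the views, and using $H^2\le2$ for the exceptional ones, we obtain
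$$H^2\le2\lambda^8J^4+32\lambda^{-h}\le\lambda^{29}/\Lambda^8.$$
∎

### 4.7 Putting Everything Together

*Proof of Theorem 4.1.* Take $K=200$ and the largest $\ell$ with $\lambda^{15}\Lambda^2\le m^\delta$, so that $m\le\mathrm{poly}(\ell)$. The ring pair has at most $\lambda^3$ coordinates, and as many seeds as coordinates. Append independent standard Gaussian coordinates to reach dimension $m$, and let $W_b$ be the coefficient matrix.

Part 1 holds by construction. The seed $\zeta$ occurs only in $g_1$ and $g_2$, so the only covariance that depends on $b$ is $\mathrm{Cov}(g_1,g_2)=b\Lambda^2$. Sparsity gives $\|W_b\|\le12M$. Each seed of the ring is a combination of its coordinates with coefficients in $[-1,1]$, so $\|W_b^{-1}\|\le\lambda^3$. Hence
$$\kappa(\Sigma_b)\le(12M\lambda^3)^2\le\lambda^{15}\Lambda^2\le m^\delta,$$
which proves part 2.

By Lemma 4.11, making every lock in every sample lossy changes the advantage of an efficient test negligibly. By Lemma 4.13, its advantage on $d$ samples is then at most $d(2/3)^\lambda$, which is negligible. The pair is readable, so Corollary 4.9 gives the rest of part 3, and part 4. ∎

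*Proof of Theorem 4.2.* Part 1 is Lemma 4.5. For part 2, use the bridge pair, whose dimension $m=8m_0+2$ lies in $[\lambda,8\lambda^2]$.

Each of its two coefficient matrices has squared Frobenius norm at most $24mM^2$. Deleting the columns of the $\zeta$'s and of the $\xi_k$ with $k\notin\{1,5\}$ leaves a square matrix whose inverse has entries in $[-1,1]$. So the least eigenvalue of each covariance is at least $m^{-2}$, and both condition numbers are at most
$$24m^3M^2\le\kappa:=\lambda^{15}\Lambda^2.$$
Choose $K$ large enough that $\kappa\ge m^C$.

Let $d\le\kappa^4/m^{91}$, so that $d\le\Lambda^8/\lambda^{31}$. By Lemma 4.15, the two laws of $d$ lossy samples satisfy $H^2\le\lambda^{-2}$, and hence $d_{TV}\le1/\lambda$. By Lemma 4.11, every efficient test on the true samples has advantage at most $1/\lambda$ plus a negligible term. Corollary 4.9 gives the statistical separation and the hardness of learning. ∎
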